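# Tower and iterated-logarithm bounds for approximate value iteration with state aggregation under multistep ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation approach to average cost approximate value iteration rests on the fact that averagers preserve a one-step ergodicity condition. This paper studies what remains when only the $m$-step transition laws contract, with $m\ge2$ and coefficient $\alpha<1$. Costs are bounded and standard continuity-compactness conditions hold. The averager aggregates states with respect to a probability measure $\nu$ that one transition enlarges by at most a factor $\kappa$. We prove that the algorithm converges geometrically and that the loss of its policy is at most a constant times the error in representing the relative value function. The relaxation time and this constant are bounded, independently of the partition, by a tower of $m-1$ exponentials. The height is exact for $\alpha\ge1/2$ and large $\kappa$. For all $\alpha\in(0,1)$ and $\kappa>1$ it is exact up to an additive constant, even when $\nu$ is within a factor $\sqrt\kappa$ of the invariant law of every stationary policy. For fixed $m,\alpha,\kappa$, costs in $[0,1]$ and cells of mass at least $1/N$, the worst-case number of iterations needed to reach a fixed tolerance is asymptotic to $\log N/((1-\alpha)\log^{(m)}N)$, where $\log^{(m)}$ is the $m$-fold logarithm.

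**Keywords:** Markov decision processes, average cost criterion, approximate value iteration, state aggregation, ergodicity coefficient, lower bounds

**Classification:** 90C40, 90C59, 60J05

## 1. INTRODUCTION

*Approximate value iteration* (AVI) replaces the dynamic programming operator $T$ of a Markov decision model by $LT$, where $L$ is an approximation operator. Under the average cost criterion there is no discount factor to force convergence, so ergodicity must take its place.

Vega-Amaya and López-Borbón [11] treat the case in which $L$ is an *averager* in the sense of Gordon [2], that is, a Markov kernel on the state space. They regard $LT$ as the dynamic programming operator of a perturbed model. Their Lemma 5.1 shows that this model inherits the condition

$$\|Q(\cdot|x,a)-Q(\cdot|x',a')\|_{TV}\le2\alpha\quad\text{for all admissible }(x,a),(x',a') \tag{1}$$

on the transition law $Q$. Hence AVI converges at rate $\alpha$ for every averager, however coarse or fine.

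Condition (1) requires that the system can forget its state in one step. It typically fails when the state contains a lagged variable. For exact value iteration it suffices that the $m$-step transition laws contract for some $m$ (see [7, Section 8.5]), and the bounds then deteriorate only by a factor $m$. The purpose of this paper is to find how far the inheritance principle of [11] extends to this situation.

Some restriction is needed, because AVI can diverge already for $m=2$ (Remark 3.3). We consider the averagers that take cell means with respect to a probability measure $\nu$, as in [11, Remark 4.7], together with their soft versions. We assume that $\nu Q_f\le\kappa\nu$ for every stationary policy $f$. With $h^*$ the relative value function, three questions arise.

**Q₁** Does AVI converge at a rate that is independent of the partition?

**Q₂** By what factor can the representation error $h^*-Lh^*$ be amplified in the cost of the computed policy?

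**Q₃** Do the number of iterations and the error in $h^*$ remain bounded as the partition is refined?

Write $\exp^{(j)}$ and $\log^{(j)}$ for the $j$-fold iterates of $\exp$ and $\log$, and put

$$\Gamma:=\exp^{(m-1)}\Big(\frac{16(2+\log\kappa)}{1-\alpha}\Big). \tag{2}$$

Theorem 4.1 answers Q₁ affirmatively, with rate $e^{-1/\Gamma}$, and bounds the factor in Q₂ by $\Gamma$.

Theorem 4.2 shows that both towers are necessary. For $\alpha\ge1/2$ and large $\kappa$, only the absolute constant inside (2) can be improved. For any $\alpha\in(0,1)$ and $\kappa>1$, a tower of height $m-O_{\alpha,\kappa}(1)$ is needed. In particular, this holds even if the aggregation weights are within one per cent of the invariant law of every policy.

The answer to Q₃ is negative. Theorem 4.3 shows that, for costs in $[0,1]$ and cells of mass at least $1/N$, the worst case of both quantities is

$$(1+o(1))\,\frac{\log N}{(1-\alpha)\log^{(m)}N}\qquad(N\to\infty).$$

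We now comment on the closest earlier work. The finite approximations of Saldi, Yüksel and Linder [9] and of Kara and Yüksel [4] rely, like [11], on one-step conditions: minorization, or contraction in the Wasserstein distance. Perturbation theory for uniformly ergodic chains [5] allows $m\ge2$, but requires the perturbed kernel to be close to the original in total variation. We assume no such closeness, and Example 3.4 shows that it may fail for every partition.

Van Roy [10] obtains loss bounds with no horizon factor for state aggregation, also for the average cost, when the weights are *exactly* the invariant law of a suitable greedy policy. Theorem 4.2 shows how much can be lost when the weights are only nearly invariant. The constant $\kappa$ is a one-step concentrability coefficient of the kind used by Munos [6] in his $L^p$ analysis of discounted AVI.

For an uncontrolled chain with $\kappa=1$ and a hard partition, the original chain is a *lifting* of the aggregated one. Chen, Lovász and Pak [1] bound the mixing time of the aggregated chain by $O(\log N)$ times the square of that of the lifting. They also give an example in which lifting gains a factor $\log N/\log\log N$. Ramanan and Smith [8] extend the upper bound to continuous spaces. When the lifting satisfies a fixed $m$-step condition, Theorem 4.3 replaces $O(\log N)$ by the exact asymptotics. Our examples borrow from [1] the idea of hiding fast routes inside cells. The upper bounds need a different argument, since conductance estimates use the invariant law of the aggregated chain, which is unknown when $\kappa>1$.

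Section 2 fixes the model and Section 3 introduces the averagers. Section 4 states the results, and Section 5 constructs the extremal models. The proofs are in Section 6, the Appendix.

## 2. THE AVERAGE COST CRITERION AND MULTISTEP ERGODICITY

Let $M=(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov decision model with Borel spaces, and let $\mathbb F$ be its set of deterministic stationary policies. For $f\in\mathbb F$, write $C_f$ and $Q_f$ for the cost and the kernel under $f$. Kernels act on functions to the right and on measures to the left. Put

$$T_fu:=C_f+Q_fu,\qquad Tu(x):=\inf_{a\in A(x)}\Big[C(x,a)+\int u(y)\,Q(dy|x,a)\Big].$$

A policy $f$ is *$u$-greedy* if $T_fu=Tu$. We use the span $\|u\|_{sp}:=\sup u-\inf u$ and the ergodicity coefficient

$$\tau(P):=\sup_{x,y,B}\,[P(B|x)-P(B|y)].$$

This coefficient is submultiplicative, and $\|Pu\|_{sp}\le\tau(P)\|u\|_{sp}$.

**Assumption 2.1.** The cost is bounded, the sets $A(x)$ are compact, and one of the following holds:

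(i) $x\mapsto A(x)$ and $C$ are continuous, and $Q$ is weakly continuous;

(ii) for each $x$, the functions $C(x,\cdot)$ and $\int u(y)Q(dy|x,\cdot)$ are continuous for every bounded measurable $u$.

Let $\mathcal C(\mathbf X)$ denote the bounded continuous functions in case (i), and the bounded measurable functions in case (ii). Then $T$ maps $\mathcal C(\mathbf X)$ into itself, and every $u\in\mathcal C(\mathbf X)$ has a greedy policy [3, Proposition D.3].

**Assumption 2.2.** There are an integer $m\ge2$ and a number $\alpha\in(0,1)$ such that

$$\tau(Q_{f_1}\cdots Q_{f_m})\le\alpha\qquad\forall f_1,\dots,f_m\in\mathbb F.$$

Throughout, $\bar\alpha:=1-\alpha$. Let $\mathcal R$ be the set of kernels

$$R(\cdot|x)=\vartheta(x)Q_f(\cdot|x)+(1-\vartheta(x))Q_g(\cdot|x),$$

where $f,g\in\mathbb F$ and $\vartheta:\mathbf X\to[0,1]$ is measurable.

**Lemma 2.3.** Suppose Assumptions 2.1 and 2.2 hold. Then:

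(a) $\tau(R_1\cdots R_m)\le\alpha$ for all $R_1,\dots,R_m\in\mathcal R$;

(b) if a probability measure $\nu$ satisfies $\nu Q_f\le\kappa\nu$ for all $f\in\mathbb F$, then $\nu R\le\kappa\nu$ for all $R\in\mathcal R$;

(c) for $u,v\in\mathcal C(\mathbf X)$ there is $R\in\mathcal R$ with $Tu-Tv=R(u-v)$.

**Remark 2.4.** Fix a state $z$. By Lemma 2.3,

$$\|T^{n+1}0-T^n0\|_{sp}\le\alpha^{\lfloor n/m\rfloor}\|C\|_{sp}.$$

Hence $T^n0-T^n0(z)$ converges uniformly to a function $h^*\in\mathcal C(\mathbf X)$. It satisfies

$$\rho^*+h^*=Th^*,\qquad \|h^*\|_{sp}\le m\|C\|_{sp}/\bar\alpha, \tag{3}$$

for a constant $\rho^*$, which is then the optimal average cost. Each $Q_f$ has a unique invariant probability measure $\mu_f$, and the average cost of $f$ is $J(f)=\mu_f(C_f)$.

## 3. AGGREGATION AVERAGERS AND PERTURBED MODELS

**Definition 3.1.** Let $\nu$ be a probability measure on $\mathbf X$. Let $\{\phi_i:i\in I\}$ be a finite family of nonnegative measurable functions with $\sum_i\phi_i=1$ and $w_i:=\nu(\phi_i)>0$. Under Assumption 2.1(i) they are taken to be continuous. The operator

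$$Lv:=\sum_{i\in I}\frac{\nu(\phi_iv)}{w_i}\,\phi_i$$

is called an *aggregation averager* with weights $\nu$. Its *resolution* is $N:=1/\min_iw_i$.

Indicator functions give the cell means of a partition. If the cells have equal mass, $N$ is their number.

**Assumption 3.2.** There is $\kappa\ge1$ such that $\nu Q_f\le\kappa\nu$ for all $f\in\mathbb F$.

As in [11], the perturbed model has kernels $LQ_f$ and dynamic programming operator $\widetilde T:=LT$. The AVI algorithm computes

$$\widetilde J_n:=\widetilde T^n0,\qquad \widetilde h_n:=\widetilde J_n-\widetilde J_n(z),\qquad \widetilde\rho_n:=\widetilde J_n-\widetilde J_{n-1}.$$

With tolerance $\varepsilon$, it stops at

$$n_\varepsilon:=\min\{n\ge1:\|\widetilde\rho_n\|_{sp}\le\varepsilon\}.$$

Since $L(TL)^n0=\widetilde J_n$, iterating $TL$ produces the same policies, so we do not treat it separately.

**Remark 3.3.** Neither Assumption 3.2 nor the form of $L$ can simply be dropped. On $\mathbf X=\{0,1\}^2$, let $(x_1,x_2)$ move to $(x_2,w)$, where $w$ is a fair coin, and let $C(x)=x_1$. The chain is exactly uniform after two steps. Consider the averagers

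$$L_1v(x_1,x_2):=v(x_1,x_1),\qquad L_2v(x_1,x_2):=v(x_2,x_1).$$

Both perturbed chains keep $x_1$ constant. Hence $\widetilde J_n=nC$, and AVI diverges. The operator $L_1$ is an aggregation averager whose weights violate Assumption 3.2. The operator $L_2$ preserves the invariant law but is not an aggregation averager.

**Example 3.4.** Let $\nu$ be Lebesgue measure on the torus $\mathbb T^m$. Consider the controlled autoregression

$$(x_1,\dots,x_m)\longmapsto(x_2,\dots,x_m,F(x,a)+w),$$

with $F$ and $C$ continuous and $A(x)=\mathbf A$ compact. Suppose the density of $w$ lies between $c\in(0,1)$ and $\kappa$. Then Assumptions 2.1, 2.2 and 3.2 hold with $\alpha=1-c^m$, while (1) fails.

Moreover, $Q_f(\cdot|x)$ is singular with respect to $\nu$, whereas $LQ_f(\cdot|x)$ and $Q_fL(\cdot|x)$ are absolutely continuous. So both total variation errors $\delta_Q$ of [11] equal $2$ for every aggregation averager with weights $\nu$.

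## 4. CONVERGENCE, PERFORMANCE AND LOWER BOUNDS

The first result gives the upper bounds for Q₁ and Q₂.

**Theorem 4.1.** Suppose Assumptions 2.1, 2.2 and 3.2 hold. Let $L$ be an aggregation averager with weights $\nu$ and resolution $N$, and let $\Gamma$ be as in (2).

(a) For all $u,v\in\mathcal C(\mathbf X)$ and $n\ge0$,

$$\|\widetilde T^nu-\widetilde T^nv\|_{sp}\le2e^{-(n-\log N)/\Gamma}\|u-v\|_{sp}.$$

Consequently, $(\widetilde\rho_n,\widetilde h_n)$ converges uniformly to the unique pair $(\widetilde\rho,\widetilde h)\in\mathbb R\times\mathcal C(\mathbf X)$ with $\widetilde\rho+\widetilde h=\widetilde T\widetilde h$ and $\widetilde h(z)=0$.

(b) If $v\in\mathcal C(\mathbf X)$ and $f$ is $v$-greedy, then

$$0\le J(f)-\rho^*\le\Gamma\Big(\|h^*-Lh^*\|_{L^\Gamma(\nu)}+\|\widetilde Tv-v\|_{sp}\Big).$$

The last norm vanishes for $v=\widetilde h$ and equals $\|\widetilde\rho_{n+1}\|_{sp}$ for $v=\widetilde h_n$.

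The next result shows that the tower cannot be avoided in either part. This remains so if the $L^\Gamma(\nu)$ norm is replaced by the supremum norm.

**Theorem 4.2.** Let $m,\alpha,\kappa$ and $\Lambda$ be as in one of the following cases:

(a) $\alpha\in(0,1)$, $\kappa>1$, $m>m_0$ and $\Lambda=\exp^{(m-m_0)}(1)$, where $m_0$ is a suitable integer depending only on $\alpha$ and $\kappa$;

(b) $m\ge2$, $\alpha\in[1/2,1)$, $\kappa\ge\kappa_0$ and

$$\Lambda=\exp^{(m-1)}\Big(\frac{\log\kappa}{80(1-\alpha)}\Big),$$

where $\kappa_0$ is a suitable absolute constant.

Then there are a finite model with two actions, a probability measure $\nu$ and a partition with the following properties. Assumptions 2.1, 2.2 and 3.2 hold, and

$$\kappa^{-1/2}\nu\le\mu_f\le\kappa^{1/2}\nu\qquad\forall f\in\mathbb F. \tag{4}$$

The unique $\widetilde h$-greedy policy $f$ satisfies

$$J(f)-\rho^*\ \ge\ (1-\alpha)\|C\|_\infty\ \ge\ \Lambda\,\|h^*-Lh^*\|_\infty>0. \tag{5}$$

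Finally,

$$\liminf_{n\to\infty}\|\widetilde\rho_n\|_{sp}^{1/n}\ge1-1/\Lambda. \tag{6}$$

In Theorem 4.1(a) the geometric decay starts only after a delay that depends on $N$. The last theorem determines the worst-case delay and answers Q₃.

**Theorem 4.3.** Fix $m\ge2$, $\alpha\in(0,1)$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. Put

$$D(N):=\frac{\log N}{(1-\alpha)\log^{(m)}N}.$$

(a) Take suprema over all models with $0\le C\le1$ and all aggregation averagers of resolution at most $N$ for which Assumptions 2.1, 2.2 and 3.2 hold. Then

$$\lim_{N\to\infty}\frac{\sup n_\varepsilon}{D(N)}=\lim_{N\to\infty}\frac{\sup\|\widetilde h-h^*\|_{sp}}{D(N)}=1.$$

(b) For each $\eta>0$ there is a single uncontrolled model on $[0,1)$, with $0\le C\le1$, that satisfies Assumption 2.2, preserves Lebesgue measure, and has the following property. For the Lebesgue means over $N=2^r$ equal intervals, both $n_\varepsilon$ and $\|\widetilde h-h^*\|_{sp}$ are at least $(1-\eta)D(N)$ for all large $r$.

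**Remark 4.4.** Under Assumption 2.1(ii), Theorem 4.1(b) gives consistency without any continuity in the state. Along nested finite partitions that generate the Borel $\sigma$-algebra and have cells of positive mass, $Lh^*\to h^*$ in $L^\Gamma(\nu)$ by martingale convergence. The $\widetilde h$-greedy policies are therefore asymptotically optimal.

**Remark 4.5.** The tower and the iterated logarithm have a common origin, which can be described informally. Suppose one step of the original chain takes a distribution to a hidden part of the cells, of relative mass $e^{-k}$. Aggregation then spreads it by a factor $e^k$. The next original step can spread it by about $\exp(e^k)$ with little effect on the aggregated chain, which takes that step only with probability $e^{-k}$. After $m$ steps the original chain has spread by about $\exp^{(m)}(k)$, while the aggregated chain gains only about $e^k$ per step. Taking $\exp^{(m)}(k)=N$ gives the delay. If $k$ is small compared with $\log\kappa$, an error in the weights can cancel this gain, and the aggregated chain is trapped.

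## 5. EXAMPLES FROM LADDER CHAINS

A *ladder* is a substochastic chain with the following parameters: integers $H\ge2$, $k\ge2$ and $d\ge1$, a number $\beta\in(0,1)$, and a step $b$ that is a positive integer or the reciprocal of one. Put $b_0:=\min\{b,1\}$ and

$$k_1:=k,\qquad k_{j+1}:=2^{k_j}.$$

A *site* is a pair $(i,j)$ formed by a *level* $i\in\{b_0,2b_0,\dots,d\}$ and a *phase* $j\in\{\downarrow,\uparrow,1,\dots,H-1\}$. Define

$$\pi_j:=\beta\,2^{-(k_1+\dots+k_j)}\quad(1\le j<H),\qquad \pi_0:=1-\sum_{j=1}^{H-1}\pi_j,$$

$$\pi_\downarrow:=\frac{\pi_0}{1+2^b},\qquad\pi_\uparrow:=2^b\pi_\downarrow .$$

Thus $\pi$ is a probability distribution on the phases, with $\pi_0=\pi_\downarrow+\pi_\uparrow$. The weight of a site is $\omega(i,j):=2^{-i}\pi_j$.

The ladder moves as follows.

- From $(i,\downarrow)$ or $(i,\uparrow)$ it jumps to $(i-k_1,1)$ with probability $\beta$.
- If it does not jump, it goes from $(i,\uparrow)$ to $(i-b,\downarrow)$, and from $(i,\downarrow)$ to $(i+b,\uparrow)$. In the latter case it stays at $(i,\downarrow)$ if $i+b>d$.
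- From $(i,j)$ with $1\le j\le H-2$ it jumps to $(i-k_{j+1},j+1)$.
- It *exits* from phase $H-1$, and also whenever the new level would be nonpositive.

Let $G$ be the resulting substochastic matrix.

**Lemma 5.1.** Every ladder has the following properties:

(a) $\omega G\le\omega$;

(b) from any site, it exits within $m\ge H$ steps with probability at least $1-(1-\beta)^{m-H+1}$;

(c) $\pi_0\ge1/2$, $\ \pi_{H-1}\le1/k_H$, and $\ \beta\pi_0k_1+\sum_{j=1}^{H-2}\pi_jk_{j+1}\le\beta(k+2)$;

(d) $\exp^{(j-1)}(k\log2-1)\le k_j\le\exp^{(j-1)}(k)$ for all $j\ge1$.

**Example 5.2 (two ladders).** Fix a ladder with $H\le m$, and numbers $\delta\in(0,1)$ and $\Delta>0$. Let $\chi$ be the probability distribution on the sites that is proportional to $\omega-\omega G$.

The states are a hub $z$ and the quadruples $(s,i,j,c)$. Here $s=\pm1$ labels one of two copies of the ladder, $(i,j)$ is a site, and $c=\pm1$ is a coin. Inside a copy the site moves according to $G$, and an exit leads to $z$.

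The only decision is taken at $z$. Under action $a=\pm1$, the system enters copy $s$ with probability

$$\frac\delta m\cdot\frac{1+\delta as}2,$$

at a site drawn from $\chi$. Otherwise it stays at $z$. At every transition that ends in a copy, the coin is drawn afresh and uniformly. The costs are

$$C(s,i,j,c):=sc,\qquad C(z,-1):=0,\qquad C(z,+1):=\Delta.$$

By the choice of $\chi$, the invariant law under action $a$ is given on the copies by

$$\mu_a(s,i,j,c)=p_0\,\frac{1+\delta as}{4}\,2^{-i}\pi_j,\qquad p_0:=\frac{\delta\,\mu_a(z)}{m\,\|\omega-\omega G\|_1}.$$

Neither $\mu_a(z)$ nor $p_0$ depends on $a$. Let $\pi'$ be $\pi$ with the values at $\downarrow$ and $\uparrow$ interchanged, and define the weights

$$\nu(z):=\mu_a(z),\qquad\nu(s,i,j,c):=p_0\,\frac{1-\delta c}{4}\,2^{-i}\pi'_j .$$

The cells are $\{z\}$ and the sets on which $(s,i)$ is constant.

**Example 5.3 (ladders in the unit interval).** Let $\nu$ be Lebesgue measure on $\mathbf X=[0,1)$. Fix $\delta>0$ so small that

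$$\beta:=\bar\alpha(1-\delta)^{-(m-1)}<1.$$

Put $c_r:=\lceil2\log_2r\rceil$. For each $r\ge r_0$, take the ladder with this $\beta$ and with

$$H=m,\qquad b=1,\qquad d=r-c_r,\qquad k=\Big\lceil\frac{1+\log^{(m)}(2^r)}{\log2}\Big\rceil.$$

Here $r_0$ is so large that these parameters are admissible and $\sum_{r\ge r_0}2^{-c_r}\le\delta$.

Starting at $0$, lay down consecutive intervals $U_r$ of length $2^{-c_r}$, for $r\ge r_0$. Then $U_r$ is a union of $2^d$ cells of the uniform grid of mesh $2^{-r}$. Assign $2^{d-i}$ of these cells to level $i$ of the $r$th ladder, for $1\le i\le d$. Divide each assigned cell among the phases in the proportions $\pi$. The site $(i,j)$ thereby becomes a set of measure $2^{-c_r}\omega(i,j)$. The set $O$ of unassigned points has measure at least $1-\delta$.

Define a sub-Markov kernel $\bar G$ on $\mathbf X$. From a point of a site, it selects the next site by the rule of that ladder, and then a uniform point of that site. From $O$ it exits at once. By Lemma 5.1(a), $\nu\bar G\le\nu$. Put

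$$\chi:=\frac{\nu-\nu\bar G}{1-\nu\bar G(\mathbf X)},\qquad Q(\cdot|x):=\bar G(\cdot|x)+(1-\bar G(\mathbf X|x))\chi,\qquad C:=\mathbb I_{\mathbf X\setminus O}.$$

Then $\nu Q=\nu$.

## 6. APPENDIX

**Proof of Lemma 2.3.** Let $R\in\mathcal R$ be built from $f$ and $g$. Let $\sigma$ be a finite signed measure and $w$ a bounded measurable function. On the positive set of a Hahn decomposition of $\sigma$, choose whichever of $f(x),g(x)$ gives the larger of $Q_fw(x),Q_gw(x)$. On the negative set choose the smaller. This defines $f'\in\mathbb F$ with $\sigma Rw\le\sigma Q_{f'}w$.

Taking $\sigma=\nu$ and $w=\mathbb I_B$ gives (b). Replacing the factors of $(\delta_x-\delta_y)R_1\cdots R_m\mathbb I_B$ one at a time gives (a).

For (c), let $f$ be $u$-greedy and $g$ be $v$-greedy. Then

$$Q_f(u-v)\le Tu-Tv\le Q_g(u-v),$$

so a measurable convex combination of the two bounds equals $Tu-Tv$. □

The upper bounds rest on one estimate, for which we need some notation. Fix a real number

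$$k\ge k_*:=8(2+\log\kappa)/\bar\alpha,$$

and define

$$K_0:=0,\qquad K_1:=k,\qquad K_{j+1}:=K_j^3e^{K_j}\ \ (j\ge1),\qquad\lambda:=1/K_m.$$

Since $k\ge16$, we have $K_{j+1}\ge10^9K_j$ for $j\ge1$. Also $\log\kappa\le\bar\alpha k$. It follows that

$$\lambda k^2\le1,\qquad\lambda mk\le10^{-3},\qquad\kappa^{\lambda m}\le e^{\bar\alpha/1000}. \tag{7}$$

The function $F(x):=x+4\log x$ satisfies $e^{F(K_j)}=K_jK_{j+1}\ge\max\{F(K_{j+1}),kK_{j+1}\}$ for $j\ge1$. By induction,

$$kK_m\le\exp^{(m-1)}(k+4\log k). \tag{8}$$

We also use the elementary inequalities

$$\exp^{(j)}(x+c)\ge e^c\exp^{(j)}(x)\quad(j\ge1;\ x,c\ge0),\qquad\frac1{1-e^{-x}}\le\frac{1+x}x\quad(x>0). \tag{9}$$

Let $R_1,R_2,\ldots\in\mathcal R$, and let $\sigma$ be a finite signed measure with $\sigma(\mathbf X)=0$. For $t\ge0$ put

$$s_t(i):=\frac{(\sigma LR_1\cdots LR_t)(\phi_i)}{w_i},\qquad S_t:=\sum_iw_i|s_t(i)|,\qquad\Phi_t:=\sum_iw_i|s_t(i)|^{1+\lambda}.$$

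The measure $\sigma LR_1\cdots LR_tL$ has density $\sum_is_t(i)\phi_i$ with respect to $\nu$. Hence

$$w_js_t(j)=\sum_is_{t-1}(i)\,\nu(\phi_iR_t\phi_j). \tag{10}$$

In particular, $\sum_iw_is_t(i)=0$ and $S_t$ is nonincreasing.

**Lemma 6.1.** Under the assumptions of Theorem 4.1, put $r_k:=\bar\alpha k-6-\log\kappa$. Then, for all $t,n\ge0$:

(a) $\Phi_{t+n}\le2e^{-\lambda n}\Phi_t$;

(b) $\Phi_n\le2e^{-\lambda r_kn}\Phi_0+13S_0^{1+\lambda}$.

**Proof of Lemma 6.1.** On $\mathbf X\times I$ define

$$\bar\nu(dx,i):=\phi_i(x)\nu(dx),\qquad\bar R_t(dx',j|x,i):=\phi_j(x')R_t(dx'|x).$$

By Lemma 2.3, $\bar\nu\bar R_t\le\kappa\bar\nu$ and $\tau(\bar R_{t+1}\cdots\bar R_{t+m})\le\alpha$. Regard functions of $i$ as functions on $\mathbf X\times I$. For every such function $\psi$, (10) gives

$$\iint s_{t-1}(y)\psi(y')\,\bar R_t(dy'|y)\,\bar\nu(dy)=\int s_t\psi\,d\bar\nu. \tag{11}$$

Let $\eta_t:=|s_t|^{1+\lambda}\bar\nu$, a measure of total mass $\Phi_t$, and let

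$$D_t:=\Phi_{t-1}-\kappa^{-\lambda}\Phi_t.$$

*Step 1: one transition.* For $\ell>1$, call a pair $(y,y')$ *$(t,\ell)$-regular* if

$$s_{t-1}(y)s_t(y')>0\quad\text{and}\quad|s_t(y')|\ge\kappa e^{-\ell}|s_{t-1}(y)|.$$

Put $u=s_{t-1}(y)$ and $v=s_t(y')/\kappa$. By Young's inequality,

$$Y:=|u|^{1+\lambda}-(1+\lambda)\,u\,\mathrm{sgn}(v)|v|^\lambda+\lambda|v|^{1+\lambda}\ge0.$$

Integrate $Y$ against $\bar\nu\otimes\bar R_t$. Use (11) for the middle term and $\bar\nu\bar R_t\le\kappa\bar\nu$ for the last. The integral is at most

$$\Phi_{t-1}-(1+\lambda)\kappa^{-\lambda}\Phi_t+\lambda\kappa^{-\lambda}\Phi_t=D_t.$$

In particular, $D_t\ge0$.

On an irregular pair, either $uv\le0$ or $|v|<e^{-\ell}|u|$. In both cases $Y\ge(1-e^{-\lambda(\ell-1)})|u|^{1+\lambda}$. Therefore

$$(\eta_{t-1}\otimes\bar R_t)(\text{irregular pairs})\le\frac{D_t}{1-e^{-\lambda(\ell-1)}}. \tag{12}$$

On a regular pair, $|s_{t-1}(y)|\le e^\ell|s_t(y')|/\kappa$. Using $\bar\nu\bar R_t\le\kappa\bar\nu$ again, we obtain for every measurable $B$

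$$(\eta_{t-1}\otimes\bar R_t)(\text{regular pairs with }y'\in B)\le e^{(1+\lambda)\ell}\eta_t(B). \tag{13}$$

*Step 2: $m$ transitions without aggregation.* Fix $t$ and put $\ell_j:=K_j-K_{j-1}$. Run a chain $y_0,\dots,y_m$ with kernels $\bar R_{t+1},\dots,\bar R_{t+m}$. Discard the path at the first $j$ for which $(y_{j-1},y_j)$ is not $(t+j,\ell_j)$-regular. Let $p(y)$ be the probability of being discarded when $y_0=y$, and put

$$Z_t:=\int p\,d\eta_t.$$

Start the chain from the measure $\eta_t$. By (13) and induction, the distribution of $y_j$ on the paths that survive $j$ steps is at most $e^{(1+\lambda)K_j}\eta_{t+j}$. So (12) gives

$$Z_t\le\sum_{j=1}^m\frac{e^{(1+\lambda)K_{j-1}}}{1-e^{-\lambda(\ell_j-1)}}\,D_{t+j}.$$

By (7) and (9), the coefficient for $j=1$ is at most

$$\frac{1+\lambda k}{\lambda(k-1)}\le\frac1{\lambda(k-2)}.$$

For $j\ge2$ we have $\lambda K_j/2\le\lambda(\ell_j-1)\le1$, so the coefficient is at most

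$$\frac{4e^{1+K_{j-1}}}{\lambda K_j}=\frac{4e}{\lambda K_{j-1}^3}\le\frac1{\lambda(k-2)K_{j-1}}.$$

Define

$$W_t:=\Phi_t+\sum_{j=1}^{m-1}\frac{\Phi_{t+j}}{K_j}.$$

We have shown that

$$\lambda(k-2)Z_t\le W_t-\kappa^{-\lambda}W_{t+1}. \tag{14}$$

Since all the $D_t$ are nonnegative, $\Phi_{t+j}\le\kappa^{\lambda j}\Phi_t$. Together with (7), this yields

$$\Phi_t\le W_t\le(1+3/k)\Phi_t. \tag{15}$$

*Step 3: ergodicity forces paths to be discarded.* We claim that

$$Z_t\ge\bar\alpha(S_t/2)^{1+\lambda},\qquad Z_t\ge(\bar\alpha-1/k)\Phi_t-3\bar\alpha S_t^{1+\lambda}. \tag{16}$$

We may assume $S_t>0$. Write $P:=\bar R_{t+1}\cdots\bar R_{t+m}$.

Surviving paths keep their sign. Let $s_t(y)>0>s_t(y')$ and $B:=\{s_{t+m}>0\}$. Then $1-p(y)\le P(B|y)$ and $p(y')\ge P(B|y')$. Since $\tau(P)\le\alpha$, it follows that $p(y)+p(y')\ge\bar\alpha$. By Jensen's inequality, each of the sets $\{s_t>0\}$ and $\{s_t<0\}$ has $\eta_t$-measure at least $(S_t/2)^{1+\lambda}$. Taking the infimum of $p$ on each set proves the first claim.

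For the second claim, put

$$U:=\{|s_t|\ge ke^{K_m}S_t\},\qquad V:=\{|s_{t+m}|\ge k\kappa^mS_t\}.$$

A surviving path that starts in $U$ ends in $V$. Markov's inequality gives $\bar\nu(V)\le1/(k\kappa^m)$, and so $\bar\nu P(V)\le1/k$. Hence $P(V|y)\le\alpha+1/k$ for every $y$, and $p\ge\bar\alpha-1/k$ on $U$. On the other hand,

$$\eta_t(U^c)\le(ke^{K_m}S_t)^\lambda S_t\le3S_t^{1+\lambda}.$$

This proves the second claim.

As $3\cdot2^{1+\lambda}\le7$, the two claims together give

$$8Z_t\ge(\bar\alpha-1/k)\Phi_t. \tag{17}$$

*Step 4: conclusion.* Put $g:=\bar\alpha k-6$. By (15),

$$(k-2)(\bar\alpha-1/k)\Phi_t\ge(\bar\alpha k-3)(1-3/k)W_t\ge gW_t.$$

From (14) and (17),

$$W_{t+1}\le\kappa^\lambda(1-\lambda g/8)W_t\le e^{-\lambda}W_t,$$

because $g/8\ge1+\log\kappa$. With (15), this proves (a).

From (14) and the second inequality in (16),

$$W_{t+1}\le e^{-\lambda r_k}W_t+3\kappa^\lambda\lambda\bar\alpha k\,S_0^{1+\lambda}.$$

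Here $r_k\ge\bar\alpha k/2$ and $\lambda r_k\le1$, so $1-e^{-\lambda r_k}\ge\lambda\bar\alpha k/4$. Summing the geometric series and using $12\kappa^\lambda\le13$ proves (b). □

**Proof of Theorem 4.1.** Take $k=k_*$, so that $\Gamma=\exp^{(m-1)}(2k)$. Since $e^kk^{-4}\ge100$, (8) and (9) give

$$\Gamma\ge100k/\lambda.$$

(a) Put $\gamma_0:=1$ and $\gamma_n:=\sup\tau(LR_1\cdots LR_n)$, the supremum being over $R_1,\dots,R_n\in\mathcal R$. By Lemma 2.3(c),

$$\|\widetilde T^nu-\widetilde T^nv\|_{sp}\le\gamma_n\|u-v\|_{sp},\qquad\|\widetilde\rho_{n+1}\|_{sp}\le\gamma_n\|C\|_{sp}. \tag{18}$$

Take $\sigma=\delta_x-\delta_y$. Then $S_0\le2$ and $|s_0|\le N$, so $\Phi_0\le2N^\lambda$. The total variation norm of $\sigma LR_1\cdots LR_{n+1}$ is at most $S_n$. Moreover, $(S_n/2)^2\le(S_n/2)^{1+\lambda}\le\Phi_n/2$. Thus

$$\gamma_{n+1}^2\le\tfrac12\sup\Phi_n, \tag{19}$$

where the supremum is over $x$, $y$ and the kernels.

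Lemma 6.1(a) now gives $\gamma_n\le2e^{-\lambda(n-\log N)/2}$. Since $\gamma_n\le1$ and $\Gamma\ge2/\lambda$, the stated bound follows.

By (18), the spans $\|\widetilde\rho_n\|_{sp}$ are summable, so $\widetilde h_n$ converges uniformly to some $\widetilde h$. Then $\widetilde\rho_{n+1}=\widetilde T\widetilde h_n-\widetilde h_n$ converges uniformly to $\widetilde T\widetilde h-\widetilde h$, which has span zero. Uniqueness follows from $\gamma_n\to0$.

(b) Let $q:=1+\lambda$, and let $p:=1+1/\lambda\le\Gamma$ be the conjugate exponent. All $L^p$ and $L^q$ norms refer to $\nu$, and the norm of a measure is that of its density. By Jensen's inequality and Lemma 2.3(b), every $R\in\mathcal R$ has norm at most $\kappa^{1/p}\le2$ on $L^p$. By duality, it also has norm at most $2$ on measures with density in $L^q$.

Let $f^*$ be $h^*$-greedy, and put $u:=v-h^*$. Since $T_fv\le T_{f^*}v$,

$$J(f)-\rho^*=\mu_f(T_fh^*-T_{f^*}h^*)\le\sigma(u),\qquad\sigma:=\mu_fQ_{f^*}-\mu_f. \tag{20}$$

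We first bound $\|\sigma\|_q$. Write

$$\mu_f=\nu+\sum_{j\ge0}\sigma_j,\qquad\sigma_j:=\nu Q_f^{(j+1)m}-\nu Q_f^{jm}.$$

The density of $\sigma_j$ has $L^1$ norm at most $2\alpha^j$ and is bounded by $\kappa^{(j+1)m}$. By (7),

$$\|\sigma_j\|_q^q\le2\alpha^j\kappa^{\lambda m(j+1)}\le3e^{-\bar\alpha j/2}.$$

Therefore $\|\mu_f\|_q\le1+3\sum_{j\ge0}e^{-\bar\alpha j/4}\le16/\bar\alpha$, and $\|\sigma\|_q\le48/\bar\alpha$.

Next choose $R\in\mathcal R$ with $Tv-Th^*=Ru$. Applying $L$ and using (3) gives

$$u-LRu=(Lh^*-h^*)+(v-\widetilde Tv)+\rho^*.$$

So $u-LRu$ differs by a constant from a function $\psi$ with

$$\|\psi\|_p\le\|h^*-Lh^*\|_p+\|\widetilde Tv-v\|_{sp}.$$

As $\sigma(\mathbf X)=0$ and $\gamma_n\to0$, we have $\sigma(u)=\sum_{n\ge0}\sigma(LR)^n\psi$.

Apply Lemma 6.1 to this $\sigma$, with every $R_t$ equal to $R$. Jensen's inequality gives $\Phi_0\le\|\sigma\|_q^q$ and $\|\sigma(LR)^nL\|_q^q\le\Phi_n$. By Hölder's inequality,

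$$|\sigma(LR)^{n+1}\psi|\le\Phi_n^{1/q}\|R\psi\|_p\le4e^{-\lambda n/2}\|\sigma\|_q\|\psi\|_p.$$

Summing over $n$ and adding the term $\sigma(\psi)$, we obtain

$$\sigma(u)\le\frac9\lambda\|\sigma\|_q\|\psi\|_p\le\frac{432}{\bar\alpha\lambda}\|\psi\|_p\le\frac{27k}\lambda\|\psi\|_p\le\Gamma\|\psi\|_p.$$

With (20), this proves (b). □

**Proof of Lemma 5.1.** (a) We have $\omega(i,\downarrow)=\omega(i+b,\uparrow)$. So a site of phase $\downarrow$ or $\uparrow$ is entered from at most one site, which has the same weight. The flow into $(i,1)$ is at most $\beta2^{-i-k_1}\pi_0\le\omega(i,1)$. For $j\ge1$, the flow into $(i,j+1)$ is at most $2^{-i-k_{j+1}}\pi_j=\omega(i,j+1)$.

(b) In the phases $\downarrow$ and $\uparrow$, each step is a jump with probability $\beta$. From a numbered phase, the exit takes at most $H-1$ steps.

(c) The numbered phases have total mass at most $2\cdot2^{-k}\le1/2$, and $\pi_{H-1}\le2^{-k_{H-1}}=1/k_H$. The terms $\pi_jk_{j+1}=\beta2^{-(k_1+\dots+k_{j-1})}$ have sum at most $2\beta$.

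(d) The upper bound is immediate. For the lower bound, put $y_j:=k_j\log2-1$. Since $k_j\ge2$,

$$y_{j+1}=2^{k_j}\log2-1\ge2^{k_j}/e=e^{y_j}.$$

The claim follows because $k_j\ge y_j$. □

**Proof of Theorem 4.2.** We use Example 5.2. Its parameters will be chosen in Step 4 so that

$$2^b\,\frac{1+\delta}{1-\delta}\le\sqrt\kappa,\qquad(1-\delta)\big[1-(1-\beta)^{m-H+1}\big]\ge\bar\alpha, \tag{21}$$

$$\beta\le\frac23,\qquad b\,\frac{2^b-1}{2^b+1}\ge6\beta(k+3). \tag{22}$$

Given $H,k,b,\beta,\delta$, put

$$B:=b+k_{H-1},\qquad\theta:=\frac\beta{B^2},\qquad d:=\Big\lceil b+\frac{\log k_H}\theta\Big\rceil,$$

$$\Delta:=\frac{\delta^3\theta^2b_0^2k_H}{8m},\qquad\Lambda':=\frac{\bar\alpha\Delta}2 .$$

Step 4 will also ensure that $\Lambda'\ge\Lambda\ge1$.

*Step 1: the assumptions.* Assumption 2.1 holds because the model is finite. The first inequality in (21) gives (4). Hence

$$\nu Q_f\le\sqrt\kappa\,\mu_fQ_f=\sqrt\kappa\,\mu_f\le\kappa\nu.$$

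At $z$, the system stays with probability $1-\delta/m$ under either action. By Lemma 5.1(b) and (21), it is therefore at $z$ after $m$ steps with probability at least $\bar\alpha$, whatever the initial state and the decisions. This gives Assumption 2.2, and also $\mu_a(z)\ge\bar\alpha$.

*Step 2: the aggregated ladder is a trap.* Let $P$ be the substochastic matrix on the levels obtained by drawing a phase from $\pi'$, moving by $G$, and recording the new level. Let $\xi$ be the change of level prescribed by this move when both boundaries are ignored, with $\xi:=0$ in phase $H-1$. The law of $\xi$ does not depend on the level, and $|\xi|\le B$. By Lemma 5.1(c) and (22),

$$E\xi\ge(1-\beta)\,b\,(\pi_\uparrow-\pi_\downarrow)-\beta(k+2)\ge\beta.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$Ee^{-\theta\xi}\le1-\theta\beta+\theta^2B^2=1.$$

So the function $g(i):=1-e^{-\theta i}$ satisfies $Eg(i+\xi)\ge g(i)$.

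Now compare $Pg(i)$ with $Eg(i+\xi)$. Exits through nonpositive levels remove only nonpositive terms. The exit from phase $H-1$ removes at most $\pi_{H-1}\le1/k_H$. A move blocked at the bottom loses at most $e^{-\theta(d-b)}\le1/k_H$. As $g\ge\theta b_0/2$ on the levels,

$$Pg\ge g-\frac2{k_H}\ge\Big(1-\frac1{\Lambda_0}\Big)g,\qquad\Lambda_0:=\frac{\theta b_0k_H}4\ge\Lambda'.$$

Since $g\le1$, it follows that at every level

$$P^n1\ge\frac{\theta b_0}2\Big(1-\frac1{\Lambda_0}\Big)^n,\qquad\sum_{n\ge0}P^n1\ge\frac{\theta^2b_0^2k_H}8=\frac{m\Delta}{\delta^3}. \tag{23}$$

*Step 3: the rate and the loss.* The function equal to $sc$ on the copies and to $0$ at $z$ has mean zero after any transition, because the coin is redrawn. Therefore it is $h^*$, and $\rho^*=0$. On copy $s$ we have $Lh^*=LC=-\delta s$. In particular,

$$\|h^*-Lh^*\|_\infty=1+\delta\le2.$$

The functions $\widetilde J_n$ are constant on cells. Put $u_n(i):=\widetilde J_n(-1,i)-\widetilde J_n(+1,i)$. The two copies have the same dynamics and the same exit state, so

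$$u_{n+1}=2\delta+Pu_n,\qquad u_{n+1}-u_n=2\delta P^n1.$$

Since $\|\widetilde\rho_{n+1}\|_{sp}\ge u_{n+1}(i)-u_n(i)$, the first inequality in (23) gives (6). The second gives, at every level,

$$\widetilde h(-1,i)-\widetilde h(+1,i)\ge2m\Delta/\delta^2.$$

Switching from action $-1$ to action $+1$ moves probability $\delta^2/m$ from copy $-1$ to copy $+1$. It therefore lowers the expected value of $\widetilde h$ by at least $2\Delta$, and it raises the immediate cost by $\Delta$. So $+1$ is the unique $\widetilde h$-greedy action. Its average cost is $\Delta\mu_{+1}(z)\ge\bar\alpha\Delta=2\Lambda'$. Finally, $\Lambda'\ge1$ implies $\|C\|_\infty=\Delta$. This proves (5).

*Step 4: the parameters.* In case (a), take $k=2$. Choose $\delta\le\alpha/2$ and the reciprocal $b$ of an integer so small that the first inequality in (21) holds. Then choose $\beta$ so small that (22) holds, and an integer $n_0$ with $(1-\beta)^{n_0}\le\alpha/2$. None of these choices depends on $m$. Put $H:=m-n_0+1$. The second inequality in (21) holds because $(1-\alpha/2)^2\ge\bar\alpha$.

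We have $m\le k_{H-1}+n_0$ and $B\le2k_{H-1}$. Hence

$$\Lambda'\ge c_1\,2^{k_{H-1}}k_{H-1}^{-5}$$

for some $c_1=c_1(\alpha,\kappa)>0$. For all large $m$, Lemma 5.1(d) gives

$$\Lambda'\ge k_{H-1}\ge\exp^{(H-2)}(0)=\exp^{(m-n_0-2)}(1).$$

This proves case (a), with $m_0$ large enough.

In case (b), take

$$H=m,\qquad\delta=\frac14,\qquad\beta=\frac{4\bar\alpha}3,\qquad b=\Big\lfloor\frac{\log_2\kappa}2\Big\rfloor-1,\qquad k=\Big\lfloor\frac b{16\bar\alpha}\Big\rfloor-3.$$

For $b\ge2$, conditions (21) and (22) follow by substitution. If $\kappa_0$ is large enough, then $k$ exceeds any prescribed absolute constant, and

$$b\le16k,\qquad\frac1{\bar\alpha}\le k,\qquad y:=k\log2-1\ge\frac{\log\kappa}{40\bar\alpha}.$$

Also $m\le k_{m-1}$. So, with an absolute constant $c_2>0$,

$$\Lambda'\ge c_2\,k_mk_{m-1}^{-8}\ge\sqrt{k_m}\ge\big(\exp^{(m-1)}(y)\big)^{1/2}\ge\exp^{(m-1)}(y/2)\ge\Lambda.$$

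The third inequality is Lemma 5.1(d). The fourth is an equality for $m=2$ and follows from (9) for $m\ge3$. □

**Proof of Theorem 4.3.** Write $\ell:=\log^{(m)}N$. All asymptotic statements refer to $N\to\infty$.

*Upper bounds.* Apply Lemma 6.1 with $k:=\ell-5\log\ell$, which is at least $k_*$ for large $N$. Since $k+4\log k\le\ell-\log\ell$, (8) and (9) give $kK_m\le(\log N)/\ell$. Therefore

$$1/\lambda=o(D(N)),\qquad n_1:=\lceil(\log N)/r_k\rceil=(1+o(1))D(N).$$

For $\sigma=\delta_x-\delta_y$, Lemma 6.1(b) gives $\Phi_{n_1}\le4+13\cdot2^{1+\lambda}\le36$. Inequality (19) holds for every admissible $k$. With Lemma 6.1(a), it yields

$$\gamma_{n_1+1+n}\le6e^{-\lambda n/2}\qquad\forall n\ge0.$$

By (18) and (3),

$$n_\varepsilon\le n_1+3+\frac2\lambda\log\frac6\varepsilon,$$

$$\|\widetilde h-h^*\|_{sp}\le\sum_{n\ge0}\gamma_n+\frac m{\bar\alpha}\le n_1+7+\frac{12}\lambda+\frac m{\bar\alpha}.$$

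Both right-hand sides are $(1+o(1))D(N)$.

*Lower bounds.* We use Example 5.3 with $\delta<1-\varepsilon$. It satisfies Assumption 2.1(ii), and Assumption 3.2 with $\kappa=1$.

To check Assumption 2.2, note that $\nu\bar G(O)=0$. Hence $\chi(O)\ge1-\delta$ and $\chi Q\ge(1-\delta)\chi$. By Lemma 5.1(b), an exit occurs within $m$ steps with probability at least $\beta$, and the state just after an exit has law $\chi$. So

$$Q^m(\cdot|x)\ge\beta(1-\delta)^{m-1}\chi=\bar\alpha\chi\qquad\forall x\in\mathbf X.$$

Let $L$ take means over the grid with $N=2^r$ cells, and consider the $r$th ladder. By Lemma 5.1(d), for large $r$,

$$k_m\ge\exp^{(m-1)}(\ell)=\log N,\qquad k_{m-1}\le\exp^{(m-2)}(2\ell)=o(\log N).$$

Also $d\sim\log_2N$ and $k\sim\ell/\log2$. Hence

$$n:=\Big\lfloor\frac{(1-\delta)d}{\beta k+3}\Big\rfloor\sim(1-\delta)^mD(N).$$

Start the chain with kernel $LQ$ at a point $x$ of level $d$. Until it exits, each step draws a new phase from $\pi$ and then makes a ladder move. Let $\zeta_t$ be the prescribed length of the $t$th move if that move is a jump, and let $\zeta_t:=1$ otherwise. These variables can be taken independent and identically distributed. The level decreases by at most $\zeta_t$ at step $t$. By Lemma 5.1(c),

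$$E\zeta_t\le\beta k+3,\qquad0\le\zeta_t\le k_{m-1}.$$

An exit within $n$ steps requires either a draw of phase $m-1$ or $\zeta_1+\dots+\zeta_n\ge d$. This sum has mean at most $(1-\delta)d$ and variance at most $dk_{m-1}$. By Chebyshev's inequality, the probability of an exit within $n$ steps is at most

$$\frac n{k_m}+\frac{k_{m-1}}{\delta^2d}=o(1).$$

Now $\widetilde\rho_{t+1}=(LQ)^tLC$, and $LC=1$ on the cells of this ladder. Thus $\widetilde\rho_{t+1}(x)\ge1-o(1)$, uniformly in $t\le n$. On the other hand, $\nu LQ=\nu$ gives $\nu(\widetilde\rho_{t+1})=\nu(C)\le\delta$. For large $r$ it follows that

$$\|\widetilde\rho_{t+1}\|_{sp}\ge1-\delta-o(1)>\varepsilon\qquad\forall t\le n,$$

and so $n_\varepsilon>n$.

Similarly, $\widetilde\rho=\nu(C)\le\delta$. Iterating the equation for $\widetilde h$ gives $\widetilde h-(LQ)^n\widetilde h=\widetilde J_n-n\widetilde\rho$. Evaluating at $x$ and using (3),

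$$\|\widetilde h-h^*\|_{sp}\ge(1-\delta-o(1))\,n-m/\bar\alpha.$$

Choosing $\delta$ with $(1-\delta)^{m+1}>1-\eta$ proves (b).

Finally, the suprema in (a) are nondecreasing in $N$, and $D(2^{\lfloor\log_2N\rfloor})\sim D(N)$. Since $\eta$ is arbitrary, part (b) and the upper bounds give (a). □
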